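# Regular Expressions and Persistent Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the on-line shortest path problem when only a fraction $p$ of the traffic can be rerouted in each trial. The Hedge algorithm on paths obeys this restriction, but its loss bound contains an extra factor equal to the depth $D$ of the graph. We determine how much of this factor is necessary. If the paths of an acyclic digraph with $m$ edges are described by a regular expression of size $N$, then regret $O(D\sqrt{T\ln m}+D\ln N/p)$ is achievable in $T$ trials. The second term is $O(D\ln m/p)$ for series parallel digraphs and $O(D\ln m\ln D/p)$ in general. The algorithm runs in polynomial time even though the expression may have superpolynomial size. Finally we prove a matching lower bound. Thus the depth factor can be reduced from $D$ to $\ln D$, and no further.

## 1 Introduction

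Consider an acyclic digraph with a source, a sink, $m$ edges and depth $D$. In each trial $t$ an algorithm spreads a unit of traffic over the source-sink paths. The edges then receive distances in $[0,1]$, and the loss $L_t$ is the average length travelled. Takimoto and Warmuth [TW02] showed that path kernels and Weight Pushing make it possible to run Hedge with one expert per path. If $l_P$ is the total length of a path $P$ over all trials and $w_{1,P}$ is its initial weight, their bound is

$$\sum_{t=1}^T L_t\le \frac{\ln(1/\beta)}{1-\beta}\,l_P+\frac{D}{1-\beta}\ln\frac1{w_{1,P}}. \tag{1}$$

The logarithm alone can be of order $D\ln m$. They drew attention to the additional factor $D$ and gave one graph for which it can be dropped. Component Hedge [KWK10] later removed it, by projecting onto the flow polytope.

However, the update behind (1) has a second property: no path weight falls below $\beta$ times its previous value. So only a fraction $p=1-\beta$ of the traffic has to be rerouted in a trial, and this fraction may be chosen blindly. This is needed when the traffic consists of connections that keep their routes until they end, and a fraction $p$ of them end in each trial. We call such routing *persistent*. A projection onto the flow polytope gives no guarantee of this kind.

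Is the depth factor the price of persistence? We show that the price is its logarithm.

| | Regret of persistent routing |
|---|---|
| Hedge, by tuning (1) | $O\big(D^{3/2}\sqrt{T\ln m}+D^2\ln m/p\big)$ |
| Series parallel digraphs (this paper) | $O\big(D\sqrt{T\ln m}+D\ln m/p\big)$ |
| All acyclic digraphs (this paper) | $O\big(D\sqrt{T\ln m}+D\ln m\,\ln D/p\big)$ |

In the new bounds the first term is the regret of Component Hedge, and persistence adds a term that does not depend on $T$. The last bound is optimal up to a constant factor on complete layered graphs of width at least $D$, for all $p\le1/2$ and all horizons above a polynomial threshold. In particular, the bound in the middle row is false for general graphs. The quantity $\ln m\ln D$ is the logarithm of the size of a regular expression for the paths. In [TW02] regular expressions speed up the computation without changing the predictions. Here their size enters the loss bound.

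There is much related work on algorithms that seldom change their action [KV05, GVW10, DLN13, AT18, SK21]. The above property of Hedge is the basis of [GVW10], and for $n$ experts and few switches $S$ the regret is about $T\ln n/S$ [AT18]. In those models the algorithm decides when to switch, and our lower bound does not apply to them. Revision at random times goes back at least to Calvo [Cal83] and was recently combined with gradient descent in [CMM26]. General methods for losses with memory [AHM15] multiply the $\sqrt T$ term by about $1/\sqrt p$. To our knowledge the optimal regret of persistent routing was not known before.

In the next section we define the problem. We then treat series parallel digraphs, using the fact that a pruning meets each path once (Section 3). In Section 4 we pass to arbitrary acyclic digraphs by means of regular expressions and give the efficient algorithm. The lower bound is proved in Section 5.

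## 2 Preliminaries

Let $G$ be an acyclic digraph with $m$ edges, each lying on a source-sink path. Unless stated otherwise, paths go from the source to the sink. The depth $D\ge2$ is the largest number of edges on a path. A *flow* is a nonnegative combination of indicator vectors of paths, and its *value* is the sum of the coefficients. A *unit flow* has value one. We write $\|x\|$ for the 1-norm, $x^+$ for the positive part, and $x(A)=\sum_{e\in A}x_e$. Inequalities between vectors are componentwise.

Fix $0<p\le1/2$. Each trial $t=1,\dots,T$ has three steps.

1. The algorithm chooses transition probabilities on the edges. They define a unit flow $y_t$.
2. The traffic becomes $z_t=(1-p)z_{t-1}+p\,y_t$, where $z_1=y_1$.
3. Distances $d_{t,e}\in[0,1]$ are revealed, and the loss is $L_t=d_t\cdot z_t$.

Put $l_P=\sum_t d_t(P)$. The *regret* is $\sum_tL_t-\min_Pl_P$.

Call a sequence of unit flows *$\beta$-persistent* if $z_{t+1}\ge\beta z_t$ for all $t$. The possible traffic sequences are exactly the $(1-p)$-persistent ones. Indeed, for such a sequence $y_t=(z_t-(1-p)z_{t-1})/p$ is a unit flow, and dividing by the outflow of each node gives its transition probabilities. So we let the algorithms choose $z_t$ directly. A randomized algorithm can be replaced by its expected flows, and hence it suffices to consider deterministic ones.

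For a positive weight vector $a$ on $N$ edges and a path $Q$, we measure progress by

$$U_Q(a)=\sum_{f\in Q}\ln a_f-\|a\|.$$

Up to sign and an additive constant, this is the usual unnormalized relative entropy. Since $\ln r-r\le-1$, we have

$$U_Q(a)\le-1,\qquad U_Q(1/N,\dots,1/N)=-|Q|\ln N-1. \tag{2}$$

## 3 Series Parallel Digraphs

A series parallel (SP) digraph is built from single edges by series and parallel composition. A *pruning* is a minimal set of edges that meets all paths. A pruning of a parallel composition consists of a pruning of each part, and a pruning of a series composition is a pruning of one part. By induction we get the property used in [TW02]: *a pruning and a path have exactly one edge in common.*

Our algorithm keeps a *state* $(x,a)$, which consists of a unit flow $x$ and positive weights $a\ge x$. The weights act as capacities. They are demoted by the losses and promoted when they block the flow, as in Winnow [Lit88] and in the cut augmentations of [AAA+06]. They are never normalized. The next lemma shows that promotions do not undo any progress. It is related to the fact that greedy augmentation finds maximum flows in SP digraphs [BBT85].

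**Lemma 1.** *In an SP digraph, let $x$ be a flow of value at most one and let $a\ge x$ be positive. Then there is a state $(x',a')$ with $x'\ge x$ and $U_Q(a')\ge U_Q(a)$ for all paths $Q$.*

*Proof.* Consider all pairs $(x',a')$ such that $x'\ge x$ is a flow of value at most one, $a'\ge a$, $a'\ge x'$, and $U_Q(a')\ge U_Q(a)$ for all $Q$. The last condition bounds $\|a'\|$, so this set is nonempty and compact. Choose a pair that maximizes $v+\|a'\|$, where $v$ is the value of $x'$.

Suppose $v<1$. Every path contains an edge with $x'_f=a'_f$, since otherwise we could increase $x'$ along it. So these saturated edges contain a pruning $R$. Each path meets $R$ once, and therefore $a'(R)=x'(R)=v$. Multiplying the weights in $R$ by $1+r$ changes every $U_Q$ by $\ln(1+r)-rv$. This is positive for small $r>0$, contradicting maximality. Hence $v=1$. □

The *direct algorithm* obtains its first state by applying Lemma 1 to the zero flow and the uniform weights $1/N$, where $N$ is the number of edges. In state $(x,a)$ it routes according to $x$. On receiving distances $d$, it applies Lemma 1 to the flow $\beta x$ and the weights $a_f\beta^{d_f}\ge\beta x_f$.

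Put $\eta=\ln(1/\beta)$. Since $\beta^{r}\le1-(1-\beta)r$ on $[0,1]$ and $a\ge x$, the new state satisfies

$$x'\ge\beta x,\qquad U_Q(a')\ge U_Q(a)+(1-\beta)\,d\cdot x-\eta\,d(Q)\quad\text{for all }Q. \tag{3}$$

Summing (3) over the trials and using (2) proves the following.

**Theorem 1.** *On an SP digraph with $N$ edges and for $0<\beta<1$, the direct algorithm is $\beta$-persistent, and for every path $P$,*

$$\sum_{t=1}^TL_t\le\frac{\ln(1/\beta)}{1-\beta}\,l_P+\frac{|P|\ln N}{1-\beta}.$$

The last term cannot be improved in general. Take $W=2^r$ disjoint paths of length $D$, and $r$ periods of $\lceil1/p\rceil$ trials. At the start of each period, close the half of the open paths that carries more traffic. Give distance one to the edges of closed paths and zero to the others. At least half of the traffic is on closed paths when a period starts, so the period costs at least $D/(4p)$. One path is never closed. Thus the regret is $\Omega(D\ln W/p)$.

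## 4 Regular Expressions for Acyclic Digraphs

### 4.1 From Expressions to SP Digraphs

We use expressions built from edge symbols and the empty word $\varepsilon$ by binary union ($+$) and concatenation ($\circ$). An expression *describes* $G$ if its language is the set of paths of $G$. Its *size* $N$ is the number of leaves of its syntax tree. We store each distinct subexpression once and denote their number by $\sigma$. The syntax tree has height less than $\sigma$, so $N\le2^\sigma$.

Count $\varepsilon$ as a letter when measuring lengths. An expression is *homogeneous* if, for each subexpression $H$, all words of $H$ have the same length $k_H$. For the whole expression this length is the *degree* $k$.

Any $\varepsilon$-free expression for $G$ can be made homogeneous of degree $D$ by appending copies of $\varepsilon$ to the shorter operand of each union. This multiplies the size by at most $D$. In particular, an SP digraph has a homogeneous expression with $k=D$ and $N\le mD$.

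For an arbitrary $G$ with $n\le m+1$ nodes we use the familiar halving construction [Sav70]. Add a loop labeled $\varepsilon$ at the sink. Let $H_0(u,v)$ be the union of the edges from $u$ to $v$, and let

$$H_j(u,v)=\sum_w H_{j-1}(u,w)\circ H_{j-1}(w,v),$$

omitting terms whose language is empty. For $j=\lceil\log_2D\rceil$ the expression $H_j(\mathrm{source},\mathrm{sink})$ describes $G$. It is homogeneous, and

$$k<2D,\qquad \sigma=O(m+n^3\ln D),\qquad \ln N\le\ln\big(m(2n)^j\big)=O(\ln m\ln D). \tag{4}$$

Now fix a homogeneous expression for $G$. It defines an SP digraph $\hat G$ with one edge per leaf. A vector on the edges of $G$ is regarded as a vector on $\hat G$ through the leaf labels, with value zero on $\varepsilon$. For a unit flow $x$ of $\hat G$, let $(\pi x)_e$ be the total flow on the leaves labeled $e$. Then $\pi x$ is a unit flow of $G$ and $d\cdot\pi x=d\cdot x$. So the direct algorithm on $\hat G$ gives a persistent algorithm on $G$.

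### 4.2 An Indirect Algorithm

The graph $\hat G$ is too large to store, and promotions treat different copies of a subexpression differently. So we cannot simply keep one weight per subexpression. Instead we keep only the cumulative distances and the traffic in $G$, and optimize over all states consistent with that traffic. Define

$$V_\lambda(a)=\min_Q\big(\lambda(Q)+U_Q(a)\big),\qquad \Phi_\lambda(u)=\max\{V_\lambda(a):(x,a)\text{ is a state of }\hat G,\ \pi x\ge u\}.$$

The function $V_\lambda$ is concave and has compact superlevel sets. So the maximum is attained whenever such a state exists. By (2), (3) and Lemma 1, for every unit flow $z$ and path $P$ of $G$,

$$\Phi_0(0)\ge-k\ln N-1,\qquad \Phi_{\lambda+\eta d}(\beta z)\ge\Phi_\lambda(z)+(1-\beta)\,d\cdot z,\qquad \Phi_\lambda(z)\le\lambda(P)-1. \tag{5}$$

**Lemma 2.** *Let $0\le\lambda_e\le\Lambda$ for all $e$, let $0<\theta<1$, and let $u\ge0$ satisfy $u\le\pi x$ for some state $(x,a)$. By solving a linear program of size polynomial in $\sigma,k,\Lambda$ and $1/\theta$, we can find a unit flow $z$ of $G$ with*

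$$z\ge(1-\theta)u,\qquad \Phi_\lambda(z)\ge\Phi_\lambda(u)-\theta.$$

*Proof.* The idea is that one number per node of the syntax tree carries all that is needed about its context. Let $J=\lceil16\sigma k/\theta\rceil$ and $\delta=1/J$. A *level* is an integer multiple of $\ln(1+\delta)$ of absolute value at most $\Lambda+\ln(3k)+\sigma\ln(2J)+1$.

A *plan* assigns a level $s_H$ to each node $H$ of the syntax tree. To each inner node, with children $H_1$ and $H_2$, it also assigns two factors $q_1,q_2$. We require the following.

- At a union, $q_1,q_2$ are positive multiples of $\delta/2$ with sum one, and $s_{H_i}\ge s_H+\ln(1/q_i)$ for $i=1,2$.
- At a concatenation, $q_1=q_2=1$ and $k_{H_1}s_{H_1}+k_{H_2}s_{H_2}\ge k_Hs_H$.

Let $\tilde x_H$ be the product of the factors from the root down to $H$. On the leaves $f$ this defines a unit flow of $\hat G$. Put $\tilde a_f=\tilde x_f\max\{1,\exp(s_f-\lambda_f)\}$. Then $(\tilde x,\tilde a)$ is a state. The *score* of the plan is $k\,s_{\rm root}-\|\tilde a\|$.

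*The score is at most $V_\lambda(\tilde a)$.* By induction from the leaves, every path $Q$ of the component $H$ satisfies

$$\sum_{f\in Q}(\lambda_f+\ln\tilde a_f)\ge k_H(s_H+\ln\tilde x_H).$$

The two requirements on a plan give the two induction steps. At the root this is the claim.

*Some plan has $\pi\tilde x\ge(1-\theta)u$ and score at least $\Phi_\lambda(u)-\theta/2$.* Take a state $(x,a)$ attaining $\Phi_\lambda(u)$. Since $\|x\|=k$, replacing $a$ by $(1-r)a+rx$ increases $V_\lambda$ by at least $k\ln(1-r)+r(\|a\|-k)$. Taking $r$ small shows that $\|a\|\le2k$. Now add $\delta/N$ to every weight. This lowers $V_\lambda$ by at most $\delta$, and afterwards $a_f\ge\delta/N$ and $\|a\|\le3k$.

At each union, $x$ splits in some proportions $q_1^*,q_2^*$, chosen arbitrarily if no flow enters. Round them to factors with $2Jq_i\ge\lfloor(2J-2)q_i^*\rfloor+1$. This is possible because the two right-hand sides sum to at most $2J$. Then $q_i\ge(1-\delta)q_i^*$, so $\tilde x\ge(1-\sigma\delta)x$. It follows that $\pi\tilde x\ge(1-\theta)u$. Since $\|\tilde x\|=\|x\|$, it also follows that $\|(\tilde x-x)^+\|\le\sigma\delta k$.

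Let $\mu_H$ be the minimum of $k_H^{-1}\sum_{f\in Q}(\lambda_f+\ln a_f)$ over the paths $Q$ of $H$. Obtain $s_H$ by rounding

$$\mu_H-\ln\tilde x_H+\delta\cdot\mathrm{depth}(H)$$

up to a multiple of $\ln(1+\delta)$, where the root has depth zero. The result is a level, because $\ln(\delta/N)\le\mu_H\le\Lambda+\ln(3k)$ and $(2J)^{-\sigma}\le\tilde x_H\le1$.

At a union, $\mu_H$ is the minimum of the children's values. At a concatenation it is their average, weighted by length. The additional $\delta$ at the children covers the rounding at the parent, so both requirements hold. Moreover $s_{\rm root}\ge\mu_{\rm root}$, and

$$\tilde a_f\le\exp(\sigma\delta)\,a_f+(\tilde x_f-x_f)^+.$$

Thus $\|\tilde a\|\le\|a\|+7\sigma\delta k$. As $V_\lambda(a)=k\mu_{\rm root}-\|a\|$, the score is at least $\Phi_\lambda(u)-8\sigma\delta k\ge\Phi_\lambda(u)-\theta/2$.

*The linear program.* We use occupation measures, as for constrained Markov decision processes [Alt99]. A *move* for a subexpression $H$ at level $s$ is a choice $(q_1,q_2,s_{H_1},s_{H_2})$ that meets the requirements. A single symbol has one empty move. Introduce a variable $\xi(H,s,c)\ge0$ for each distinct subexpression $H$, level $s$ and move $c$. The constraints are as follows.

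- The variables of the whole expression sum to one.
- For every other pair $(H,s)$, we have $\sum_c\xi(H,s,c)=\sum q_i\,\xi(H',s',c')$. The right-hand sum is over all $(H',s',c',i)$ such that $H$ is the $i$th operand of $H'$ and $c'$ gives it level $s$, and $q_i$ is the factor in $c'$.
- For each edge $e$ of $G$, we have $z_e:=\sum_s\xi(e,s)\ge(1-\theta)u_e$.

We maximize

$$k\sum_{s,c}s\,\xi(\mathrm{root},s,c)-\sum_{e,s}\xi(e,s)\max\{1,\exp(s-\lambda_e)\},$$

where the last sum includes the symbol $\varepsilon$.

The plan constructed above gives a feasible solution whose objective value is its score: let $\xi(H,s,c)$ be the sum of $\tilde x$ over the copies of $H$ that have level $s$ and move $c$.

Conversely, a feasible $\xi$ defines a random plan. Draw the level and move of the root according to $\xi$. Going down the tree, at each copy of $H$ with level $s$ draw a move with probability proportional to $\xi(H,s,\cdot)$. By induction from the root, the sums just described have expectation $\xi$. So the expected score is the objective value, and $\pi\,\mathbb E\tilde x=z$. The pair $(\mathbb E\tilde x,\mathbb E\tilde a)$ is a state, and by concavity

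$$\Phi_\lambda(z)\ge V_\lambda(\mathbb E\tilde a)\ge\mathbb E\,V_\lambda(\tilde a)\ge\mathbb E[\text{score}].$$

Thus any solution within $\theta/2$ of the optimum proves the lemma. □

The *indirect algorithm* uses $\theta=\min\{1-\beta,1/(T+1)\}$ and $\Lambda=\eta T$. It obtains $z_1$ from Lemma 2 with $\lambda=u=0$, and $z_{t+1}$ with $\lambda=\eta(d_1+\dots+d_t)$ and $u=\beta z_t$. It is $\beta^2$-persistent, and (5) gives

$$(1-\beta)\sum_{t=1}^TL_t\le\eta\,l_P+k\ln N+1. \tag{6}$$

The linear programs can be solved in polynomial time. The slack $\theta/2$ lets us round the objective coefficients to rationals. The constraint matrix is rational and is the same in all trials, so for rational $\beta$ the bit length of $z_t$ grows by only a polynomial amount per trial.

### 4.3 Separating the Two Terms

Tuning (6) would put $\ln N$ under the square root. We avoid this with a second layer of multiplicative weights, one per edge of $G$. As usual, arithmetic on these weights is counted at unit cost.

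Let $0<\alpha\le1$, and start with $c_e=1/m$. Run the indirect algorithm for $T^2$ *steps*, with $\beta=1-p/(2T)$. Each trial uses $T$ steps and proceeds as follows.

1. In each step, take the current flow $z$ of the indirect algorithm. Set $b_e=1$ if $z_e>c_e$, and $b_e=0$ otherwise. Give $b$ to the indirect algorithm as its distance vector, and multiply each $c_e$ by $\exp(\alpha b_e/T)$.
2. Route according to the average $z_t$ of these $T$ flows.
3. On receiving $d_t$, multiply each $c_e$ by $\exp(-\alpha d_{t,e})$.

**Theorem 2.** *Let $G$ be described by a homogeneous expression of degree $k$ and size $N$ with $\sigma$ distinct subexpressions. With $\alpha=\min\{1,\sqrt{\ln m/T}\}$, the above algorithm is $(1-p)$-persistent, runs in time polynomial in $\sigma,k,T$ and $1/p$, and has regret*

$$O\Big(D\sqrt{T\ln m}+\frac{k\ln N}{p}\Big).$$

*Proof.* Corresponding steps of consecutive trials are $T$ steps apart, and $\beta^{2T}\ge1-p$. This gives persistence. The running time follows from Lemma 2.

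Fix a path $P$. We have $\eta\le(1-\beta)+(1-\beta)^2$ and $b(P)\le D$. So (6) implies

$$\frac1T\sum_{\text{steps}}\big(b\cdot z-b(P)\big)\le R:=\frac{pD}2+\frac{2(k\ln N+1)}p. \tag{7}$$

In one step put $X=b\cdot(z-c)=\|(z-c)^+\|$. Since $b\cdot c\le b\cdot z\le D$, the step changes $U_P(c)$ by

$$\frac\alpha T\,b(P)-\big(\exp(\alpha/T)-1\big)\,b\cdot c\ \ge\ \frac\alpha T\big(b(P)-b\cdot z+X\big)-\frac{\alpha^2D}{T^2}.$$

Let $c^t$ be the weights just before $d_t$ is received. The demotion changes $U_P$ by at least $(1-\exp(-\alpha))\,d_t\cdot c^t-\alpha\,d_t(P)$. The weights only grow during the steps of a trial, so

$$L_t\le d_t\cdot c^t+\frac1T\sum_{\text{steps of trial }t}X.$$

By (2), the total increase of $U_P$ is at most $D\ln m$. Adding up the changes, and using (7) and $\alpha\ge1-\exp(-\alpha)$, we get

$$\big(1-\exp(-\alpha)\big)\sum_tL_t\le\alpha(l_P+R)+\alpha^2D+D\ln m.$$

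Now use $\alpha/(1-\exp(-\alpha))\le1+\alpha$ and $l_P\le DT$. This proves the bound for $T\ge\ln m$. For smaller $T$ the trivial bound $DT$ suffices. □

The expressions of Section 4.1 now give the last two rows of the table in the introduction.

## 5 A Matching Lower Bound

Let $G_{W,D}$ be the complete layered graph of depth $D$. Between the source and the sink it has $D-1$ layers of $W$ nodes, and it contains all edges from each layer to the next. Every unit flow of this graph has norm $D$.

**Theorem 3.** *There are constants $c,C>0$ such that the following holds for $W,D\ge C$, $0<p\le1/2$ and $T\ge D^3\ln W/p$. Every $(1-p)$-persistent algorithm on $G_{W,D}$ has, on some sequence of distances, regret at least*

$$c\Big(D\sqrt{T\ln W}+\frac{D\,\ln W\,\ln\min\{W,D\}}{p}\Big).$$

For $W\ge D$ we have $\ln m=\Theta(\ln W)$, so this matches Theorem 2 with the expression (4).

We will construct a random target flow that no persistent sequence can follow closely. When the target drops on one edge, the traffic there lags behind. The difference of two unit flows is a circulation, so the lag causes an error along a whole cycle. We arrange for the cycles to be long at logarithmically many scales.

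Throughout this section cycles ignore edge directions. Put

$$\rho=\frac1{36D},\qquad\tau=\Big\lfloor\frac\rho{2p}\Big\rfloor.$$

Until Section 5.3 we assume $p\le\rho/2$. Then $\tau\ge\rho/(4p)$ and $Dp\tau\le1/2$.

### 5.1 Following a Moving Flow

Let $M_1,\dots,M_T$ be unit flows whose supports never grow. A *drop* consists of an edge $e$, a number $\gamma\le D$ and a window of $2\tau$ consecutive trials, such that:

- $M_t$ equals a flow $M^-$ in the first half of the window and a flow $M^+$ in the second half;
- $\Delta:=M^-_e-M^+_e\ge\rho M^-_e$;
- every cycle through $e$ in the support of $M^-$ has at least $\gamma$ edges.

**Lemma 3.** *For any collection of drops with disjoint windows and any $(1-p)$-persistent sequence $z_t$,*

$$\sum_t\|z_t-M_t\|\ge\frac1{24p}\sum_{\rm drops}\rho\gamma\Delta-\frac D{6p}.$$

*Proof.* Put $E_t=\|z_t-M_t\|$ and $E=\sum_tE_t$. First we bound the movement of the traffic outside the support of the target. Let

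$$\nu_r=\sum_{f:M_{r,f}=0}|z_{r+1,f}-z_{r,f}|.$$

Persistence gives $|z_{r+1,f}-z_{r,f}|\le z_{r+1,f}-z_{r,f}+2p\,z_{r,f}$. An edge that leaves the support never returns, so the differences telescope, and

$$\sum_r\nu_r\le D+2pE. \tag{8}$$

Now fix a drop. Let $s$ be in the first half of its window, and let $t=s+\tau$. The vector $u=(z_t-M^+)-(z_s-M^-)$ is a circulation, and

$$u_e\ge\Delta-p\tau z_{s,e}\ge\Delta-p\tau(M^-_e+E_s)\ge\Delta/2-p\tau E_s.$$

Decompose $u$ into signed cycles without cancellation on any edge. The cycles through $e$ have total weight $|u_e|$. Those inside the support of $M^-$ have at least $\gamma$ edges, so their total weight is at most $\|u\|/\gamma\le(E_s+E_t)/\gamma$. The others have total weight at most

$$\sum_{f:M^-_f=0}|u_f|\le\nu_s+\dots+\nu_{t-1}.$$

Therefore

$$\gamma\Delta/2\le2E_s+E_t+D(\nu_s+\dots+\nu_{t-1}).$$

Sum this over $s$ and over all drops. Each $\nu_r$ is counted at most $\tau$ times, so (8) gives

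$$\frac\tau2\sum_{\rm drops}\gamma\Delta\le2E+D\tau(D+2pE)\le3E+\frac D{2p}.$$

The lemma follows from $\tau\ge\rho/(4p)$. □

### 5.2 Long Cycles at Many Scales

Let $h$ be a sufficiently large integer with $2\cdot9^h\le D$. We construct a martingale of unit flows in $G_{9^h,D}$.

A *band* of width $w$ has $w$ inputs and $w$ outputs. A band of order $0$ joins them by $w$ disjoint paths of two edges, according to a uniformly random bijection. Each of these paths carries flow $1/w$.

A band of order $j$ and width $w$ consists of three independent bands of order $j-1$ in series, with widths $w$, $3w$ and $w$. The inputs of the middle band are divided into fixed triples, and each triple is identified with one output of the first band. Likewise the outputs of the middle band are identified in triples with the inputs of the third. A band of order $j$ has length $2\cdot3^j$. It takes in flow $1/w$ at each input and emits $1/w$ at each output.

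Place $\lfloor D/(2\cdot3^h)\rfloor\ge3^h$ independent bands of order $h$ and width $3^h$ in series. Their total length is at least $D/2$. Merge the first inputs into the source. Merge the last outputs into one node and, if necessary, continue from it along a single path to the sink. All bands that occur have widths between $3^h$ and $9^h$. So we obtain a random unit flow of $G_{9^h,D}$, which is the initial target.

Call a band of width $w$ *resolved* if, viewed on its own, its flow consists of $w$ disjoint input-output paths carrying $1/w$ each. We call these paths *tubes*. Bands of order $0$ are resolved. In phase $j=1,\dots,h$ we resolve the bands of order $j$, one at a time.

Consider such a band, of width $w$. The $3w$ tubes of its middle band form a 3-regular bipartite multigraph on $2w$ end nodes. Write the flow on tube $i$ as $y_i/w$, so that initially $y_i=1/3$. We move $y$ by a random walk in the manner of Lovett and Meka [LM12]. Call a tube *frozen* if $y_i<1/6$. Let $\Pi$ be the orthogonal projection onto the vectors in $\mathbb R^{3w}$ that vanish on the currently frozen tubes and sum to zero at each end node. Repeat the following step $wD^2$ times.

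> Choose a tube $i$ uniformly at random. If $\Pi_{ii}\ge1/9$, add $\pm\rho/\Pi_{ii}$ times the $i$th column of $\Pi$ to $y$, with a fair random sign. Otherwise leave $y$ unchanged.

Each step occupies a window of $2\tau$ trials, and the change is made in the middle of the window. A nonzero increment changes $y_i$ by $\pm\rho$ and has Euclidean norm $\rho/\sqrt{\Pi_{ii}}\le3\rho<1/6$. Hence $y$ stays positive and sums to one at each end node.

After the last window, replace $y$ by a random perfect matching with expectation $y$. This is possible by the Birkhoff–von Neumann theorem. The band is now resolved.

All changes have conditional mean zero, so we have defined a martingale of unit flows. Its supports never grow. There are at most $D$ bands to resolve, each with at most $D^3$ steps. As $2\tau\le1/(Dp)$, the process takes at most $D^3/p$ trials.

**Lemma 4.** *For this martingale, $\mathbb E\min_z\sum_t\|z_t-M_t\|=\Omega(Dh^2/p)$, where the minimum is over all $(1-p)$-persistent sequences.*

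*Proof.* We show that a constant fraction of the steps are drops with large $\gamma$.

*The walk keeps moving.* The increments are martingale differences. So before any step, the expected squared Euclidean distance of $y$ from its start is at most $9\rho^2wD^2=w/144$. A frozen tube contributes more than $1/36$ to this squared distance. Hence the number $F$ of frozen tubes has $\mathbb EF\le w/4$. The rank of $\Pi$ is at least $3w-2w-F$, and so $\mathbb E\,\Pi_{ii}\ge1/4$ for the random tube $i$. Since $\Pi_{ii}\le1$,

$$\Pr(\Pi_{ii}\ge1/9)\ge1/4-1/9>1/8. \tag{9}$$

*Most tubes lie on no short cycle.* The bijection realized by a resolved band depends only on random choices inside that band. By induction it is uniform, because the bijection of its first part is uniform and is independent of the other two parts and of the walk.

So at the start of phase $j$, the support is a chain of resolved bands of order $j-1$ with independent uniform bijections, followed by the final path. Regard each tube of these bands as a single edge. Apart from the two ends of the chain, every node then has degree two or four.

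Let $g=\lfloor h/3\rfloor$. Call a band of order $j$ *central* if at least $g$ bands of order $j$ lie on each side of it. Fix an input of the middle part of a central band. Starting from this node, reveal in breadth-first order the tubes at all nodes within distance less than $g$. The search does not reach the ends of the chain, and it reveals at most $n=2\cdot3^g$ tubes.

The far end of a newly revealed tube is uniform among at least $3^h-n$ unmatched inputs or outputs of its band. At most $4(n+1)$ of these belong to visited nodes. So the probability that the search closes a cycle is at most

$$\frac{4n(n+1)}{3^h-n}\le\frac1{16}$$

for large $h$. If it closes no cycle, then every cycle through the starting node has more than $g$ tubes. Such a cycle has at least $\gamma_j=2g\,3^{j-1}$ edges, and $\gamma_j\le D$. This remains true during the phase, since the support does not grow.

*Counting the drops.* Consider a step in a central band of order $j$ and width $w$. The tube is chosen independently of the past. So by (9), with probability at least $(1/8-1/16)/2=1/32$, it lies on no cycle shorter than $\gamma_j$ and its value $y_i$ decreases by $\rho$. As $y_i\le1$, any edge of the tube then gives a drop with $\Delta=\rho/w$. The expected contribution of the band to $\sum\rho\gamma\Delta$ is therefore at least

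$$wD^2\cdot\frac1{32}\cdot\frac{\rho^2\gamma_j}{w}=\frac{\gamma_j}{32\cdot36^2}.$$

At least half of the bands of order $j$ are central, so there are at least $D/(8\cdot3^j)$ central ones. Each phase thus contributes $\Omega(Dg)$, and the $h$ phases contribute $\Omega(Dh^2)$. Lemma 3 completes the proof. □

### 5.3 Proof of Theorem 3

It suffices to prove the two terms separately.

For the first term, in each trial give all edges entering an inner node the same fair random bit, independently for different nodes. Give distance zero to the edges entering the sink. Every algorithm has expected loss $T/2$ per inner layer, while the best path uses the best node of each layer. For large $W$ and $T\ge3\ln W$, the minimum of $W$ independent $\mathrm{Binomial}(T,1/2)$ variables has expectation $T/2-\Omega(\sqrt{T\ln W})$ (see [OP15]). This proves the first term.

If $p>\rho/2$, the second term is $O(D^2\ln W\ln D)$. This is at most a constant times the first term, because $T\ge D^3\ln W$. So assume $p\le\rho/2$.

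Let $h$ be the largest integer with $2\cdot9^h\le\min\{W,D\}$, and let $r$ be the largest integer with $9^{hr}\le W$. In each inner layer of $G_{W,D}$, label $9^{hr}$ nodes by the $r$-tuples of nodes in the corresponding layer of $G_{9^h,D}$. Edges between labeled nodes are then $r$-tuples of edges.

Run $r$ independent copies of the martingale of Section 5.2 in consecutive time intervals, keeping each copy constant outside its own interval. This takes at most $rD^3/p\le T$ trials. Let $M_t$ assign to a tuple of edges the product of their flows. This is the flow of $r$ independent random paths, so it is a unit flow. It is also a martingale.

Map each labeled node to its $i$th coordinate, and each unlabeled node to an arbitrary node of the same layer. This sends unit flows of $G_{W,D}$ to unit flows of $G_{9^h,D}$, and it sends $M_t$ to the $i$th copy. It preserves persistence and does not increase the 1-norm of a difference. Applying Lemma 4 in the $i$th interval, for each $i$, we see that every random $(1-p)$-persistent sequence satisfies

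$$\mathbb E\sum_t\|z_t-M_t\|=\Omega\Big(\frac{rDh^2}p\Big)=\Omega\Big(\frac{D\ln W\ln\min\{W,D\}}p\Big). \tag{10}$$

Finally, let $z_t$ be the traffic of the given algorithm. Set $d_{t,e}=1$ if $z_{t,e}>M_{t,e}$, and $d_{t,e}=0$ otherwise. The vector $d_t$ is determined by $M_1,\dots,M_t$, so $\mathbb E\,d_t\cdot M_T=\mathbb E\,d_t\cdot M_t$. Since $M_T$ is a mixture of paths, $\min_Pl_P\le\sum_td_t\cdot M_T$. Hence the expected regret is at least

$$\mathbb E\sum_td_t\cdot(z_t-M_t)=\frac12\,\mathbb E\sum_t\|z_t-M_t\|,$$

where the equality uses $\|z_t\|=\|M_t\|$. By (10), some realization of the distances gives the second term. □

## 6 Conclusion

We showed that persistence adds $O(D\ln N/p)$ to the regret, where $N$ is the size of a regular expression for the paths. The extra depth factor of Hedge therefore disappears on all SP digraphs. On general acyclic digraphs it becomes $\ln D$, and this is optimal in the worst case.

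As a by-product, take $T=\lceil D^3\ln W/p\rceil$ and let $p\to0$ in Theorems 2 and 3. For $W\ge D$, every expression for $G_{W,D}$ must then have size $W^{\Omega(\log D)}$. This recovers, by a learning argument, the classical lower bound for monotone formulas for iterated matrix products [SS80].

Our bounds do not determine the optimal regret of each individual graph. Also, the linear programs of Section 4.2 are large, and we do not know whether the same regret can be achieved at the cost of a few kernel computations per trial.
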